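# When or Where? Minimax Rates for Separating Kinks in Time from Unit-Specific Nonlinearity in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel coefficient can appear to bend because the relationship has changed, or because the units have moved along nonlinear responses that have not. We determine how well the two can be told apart. In a panel with piecewise linear coefficient paths, we replace the fixed effect by an unknown unit-specific function of a $d$-dimensional state. This function lies in a known class and may depend on the unit's regressor history. We find the minimax rate for the path, including logarithms, as $N\to\infty$ with $T$ fixed or growing. We assume strictly exogenous regressors that are independent across units and satisfy density bounds, regimes of length proportional to $T$, and a fixed minimum number of periods.

The usual rate $(NT)^{-1/2}$ survives if and only if $N=O(T)$ for responses with jump thresholds, $N=O(T^3)$ for responses with kink thresholds, and $N=O(T^{2s/d-1})$ for $s$-smooth responses. Beyond these boundaries, jump thresholds leave an error of order $1/T$. Kink thresholds, under a bounded one-step transition density, produce a range in which the error falls only logarithmically in $N$. For $s\ge1$ and $d\ge2$ the rate is $(NT^{1+s})^{-1/(d+2)}$. We deduce matching conditions for detecting and dating kinks, and give finite-sample confidence bands of optimal order.

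## 1 Introduction

Suppose that the estimated effect of public debt on growth turns more negative after some year. The economy may have started to work differently in that year. Or nothing changed, and more countries have passed the level at which debt becomes harmful. If $y=g(q)+\varepsilon$ with a fixed nonlinear $g$, the cross-sectional slope at date $t$ is $\mathrm{Cov}(q_t,g(q_t))/\mathrm{Var}(q_t)$, which generally moves with the distribution of $q_t$. A time-varying coefficient is therefore not by itself evidence of structural change.

Kaddoura (2026) describes this as the difference between *when* agents are and *where* they are. He develops the first view through coefficient paths that are continuous and piecewise linear in calendar time. His estimator recovers the kink dates, and with balanced regimes it estimates the path at rate $(NT)^{-1/2}$. The second view is that of the threshold models of Hansen (1999, 2017). Each model excludes the mechanism in the other. Moreover, the evidence on debt and growth suggests that any nonlinearity differs across countries (Eberhardt and Presbitero, 2015). We ask what a panel can say about *when* if every unit has its own unknown response to *where*.

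The confusion between instability and nonlinearity is well documented in time series (Koop and Potter, 2001; Carrasco, 2002). In panels, Chamberlain (1992) removes finitely many unit-specific coefficients, and Vogt and Linton (2017) estimate unit-specific functions when $T$ is large. For fixed $T$, time effects can be recovered from units whose regressors barely move (Graham and Powell, 2012; Chernozhukov et al., 2015; de Chaisemartin, D'Haultfœuille and Vazquez-Bare, 2024). That literature uses continuity or smoothness of the heterogeneity as a function of the regressor history, which we do not assume. To our knowledge, the optimal rate as a joint function of $N$ and $T$ has not been determined.

Our estimator compares a unit with itself at two dates on which its state is almost the same. Several ingredients are borrowed. Differencing out a nonparametric component is the method of Yatchew (1997), and correcting inexact matches is that of Abadie and Imbens (2011). Keeping only unusually close pairs appears in Robins et al. (2008) and Gao and Han (2020), and our rate for $s\le1$ is a panel counterpart of theirs. Combining close pairs with a coarser polynomial correction is related to the two-scale variance estimator of Dobriban et al. (2026). Judging weights by worst-case bias and variance follows Donoho (1994) and Armstrong and Kolesár (2018).

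The paper makes three contributions. First, we obtain the minimax rate for three classes of responses. For $s>1$ and large $N$ and $T$, it improves on both the rate for uncorrected matches and the bias of evenly weighted estimators. For kink thresholds, the panel version of Hansen's (2017) model, it has three phases:

$$
\frac1{\sqrt{NT}}\ \ (N\le T^3),\qquad \frac1{T^2\log(eN/T^3)}\ \ (T^3\le N\le T^4\log^3T),\qquad \frac1{(NT^2)^{1/3}}\ \ (N\ge T^4\log^3T).
$$

Second, the lower bound holds at every path. With Gaussian errors, any two paths closer than a small multiple of the rate can be made statistically indistinguishable by time-invariant responses. Third, we obtain the orders of the smallest kink that can be detected and the smallest that can be dated exactly, together with a finite-sample guarantee against spurious kinks. The rate results require regimes of length proportional to $T$, a known response class, and the conditions of Section 4.1.

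Section 2 sets out the model and Section 3 the estimator. Section 4 gives the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$ we observe $y_{i,t}\in\mathbb R$ and $x_{i,t}\in[0,1]^p$, with $p$ fixed. The *state* $q_{i,t}$ consists of the first $d$ coordinates of $x_{i,t}$, where $1\le d\le p$. With $z_{i,t}:=[1,x_{i,t}']'$, the data are generated by

$$
y_{i,t}=g_i(q_{i,t})+z_{i,t}'\theta_t+\varepsilon_{i,t},\qquad \theta_t=[\theta_{0,t},\dots,\theta_{p,t}]'. \tag{2.1}
$$

We normalise $\theta_{j,1}=0$ for $0\le j\le d$, so that $g_i$ is unit $i$'s response at the first date. The model of Kaddoura (2026) has $g_i(q)=\mu_i+q'\beta$. Like a fixed effect, $g_i$ may depend on $(x_{i,1},\dots,x_{i,T})$ in any way.

Coefficient $j$ has a *kink* at $t$ if $\Delta^2\theta_{j,t}:=\theta_{j,t+1}-2\theta_{j,t}+\theta_{j,t-1}\ne0$. Its *size* is $|\Delta^2\theta_{j,t}|$. Fix $\tau\in(0,1/5]$. Let $\Theta$ be the set of normalised paths such that, for each $j$, the kink dates and the endpoints $1,T$ are at least $\tau T$ apart. This is the trimming of Bai and Perron (1998), and it is no restriction when $T\le1/\tau$. The numbers and dates of the kinks are unknown and may differ across coefficients. The true path is $\theta^0\in\Theta$.

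Every $g_i$ belongs to a known class $\mathcal G$, which is one of the following.

**Definition 2.1 (Response classes).**

(a) *Jump thresholds* ($d=1$). $\mathcal G_{\rm jump}$ contains the functions on $[0,1]$ with total variation at most $L$. Put $k:=0$ and $b:=L/T$.

(b) *Kink thresholds* ($d=1$). $\mathcal G_{\rm kink}$ contains the functions $\mu+\beta q+\int(q-\gamma)_+\Gamma(d\gamma)$, where $\mu,\beta$ are arbitrary and $\Gamma$ is a signed measure of total variation at most $L$. Put $k:=1$ and $b:=L/T^2$.

(c) *Smooth responses* ($d\ge1$, $s>0$). Put $k:=\lceil s\rceil-1$ and $b:=LT^{-s/d}$. $\mathcal G_s$ contains the functions on $[0,1]^d$ with $[g]_s\le L$, where $[g]_s$ is the largest Hölder constant, with exponent $s-k$, of the partial derivatives of order $k$.

In class (b), each unit has its own intercept, its own slope and any number of its own thresholds. In each class, polynomials of degree at most $k$ are unrestricted. They form a space of dimension $D:=\binom{k+d}{d}$, and we require $T\ge\max\{4,D+1\}$ throughout. The radius $L\in[0,\bar L]$ may depend on $(N,T)$, with $\bar L$ fixed. The number $b$ is the typical error in predicting $g_i$ at one observed state from its values at the others.

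## 3 Estimator

### 3.1 Least squares on transformed data

Stack (2.1) as $y=g+Z\theta+\varepsilon$. Write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_\infty:=\max_{j,t}|\theta_{j,t}|$. Demeaning removes only the level of $g_i$. We therefore use a matrix $A$, chosen from the regressors alone, and set

$$
\widehat\theta\in\arg\min_{\theta\in\Theta}\|A(y-Z\theta)\|^2. \tag{3.1}
$$

A minimiser exists because $\Theta$ is a finite union of linear spaces.

The quality of $A$ can be assessed before seeing $y$. Let $\sigma^2$ bound the error covariance, as in Assumption 4.1. For $w\in\mathbb R^{NT}$ define

$$
\mathrm{bias}(w):=\sum_{i=1}^N\sup_{g\in\mathcal G}\Big|\sum_{t=1}^Tw_{i,t}\,g(q_{i,t})\Big|,\qquad R(w):=\mathrm{bias}(w)+\sigma\|w\|.
$$

If $A$ has rows $w_1',w_2',\dots$, put

$$
\nu(A):=\inf_{\theta\ne\tilde\theta\in\Theta}\frac{\|AZ(\theta-\tilde\theta)\|}{\|\theta-\tilde\theta\|_\infty},\qquad \widehat r:=\frac{\big(\sum_lR(w_l)^2\big)^{1/2}}{\nu(A)},
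$$

with $\widehat r:=\infty$ if $\nu(A)=0$.

**Definition 3.1 (Band and reported kinks).** For $\alpha\in(0,1)$, let $\widehat\zeta:=2\widehat r/\sqrt\alpha$. The confidence band is $\widehat\theta_{j,t}\pm\widehat\zeta$. The *reported kinks* are the kinks of $\widehat\theta$ of size greater than $8\widehat\zeta/(\tau T)$. The estimated slopes are the chord slopes of $\widehat\theta$ between consecutive reported dates, including $1$ and $T$.

### 3.2 An explicit transformation

The following choice of $A$ attains the optimal rate. Its constants are chosen for the proof and are very conservative. Any $A$ with a smaller $\widehat r$ may be used instead.

**(i) Strata.** Let $n:=\lceil5000(p+1)/\tau^2\rceil$. Split the dates into $\min\{n,T\}$ consecutive *windows* whose sizes differ by at most one. Split $[0,1]^p$ into $n^p$ equal cubes. A *stratum* consists of two different windows $U,\tilde U$ and two cubes $B,\tilde B$ with the same projection $Q$ on the state coordinates. The number of strata is bounded, and $A$ has one row for each.

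For each stratum fix sets of dates $V_0\subset U$, $V_1\subset\tilde U$ and $V_2,\dots,V_D$. Each has at least $\varsigma T$ elements and lies at distance at least $\varsigma T$ from the others and from $0$, where $\varsigma>0$ depends only on $(n,D)$. For bounded $T$, distinct singletons will do. For large $T$, cut both windows into $2D+1$ nearly equal blocks and use even-numbered blocks.

**(ii) Contrasts.** Split $Q$ into $\lceil T^{1/d}\rceil^d$ equal cubes, called *cells*. A *tuple* for unit $i$ and cell $\mathcal C$ is a choice of dates $t_l\in V_l$, $0\le l\le D$, with all states in $\mathcal C$, with $x_{i,t_0}\in B$, and with $x_{i,t_1}\in\tilde B$. Its *shape* $\xi=(\xi_0,\dots,\xi_D)$ lists these states after $\mathcal C$ is rescaled to the unit cube. Its *contrast* is

$$
y_{i,t_0}-\sum_{l=1}^D\ell_l(\xi_0)\,y_{i,t_l}, \tag{3.2}
$$

where $\ell_1,\dots,\ell_D$ are the Lagrange polynomials of degree at most $k$ for the nodes $\xi_1,\dots,\xi_D$.

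**(iii) Weights.** A *score* is a bounded measurable function $\omega(\xi)\ge0$ such that, wherever $\omega>0$, the Lagrange polynomials exist and

$$
\sum_{l=1}^D\big|\ell_l(\xi_0)-1\{l=1\}\big|\le1/n. \tag{3.3}
$$

For each unit and cell, keep a tuple of highest score and call that score $\Omega_{i,\mathcal C}$, with $\Omega_{i,\mathcal C}:=0$ if there is no tuple. The stratum's row of $A$ averages the kept contrasts with weights proportional to $\Omega_{i,\mathcal C}$. It is zero if all scores vanish.

The scores are specified in the proof of Theorem 4.2. For smooth responses they select very close pairs $\xi_0,\xi_1$. In the middle phase of the kink class, they weight each pair by its truncated inverse distance.

## 4 Asymptotic results

Limits are taken as $N\to\infty$, with $T=T_N$ arbitrary. The letters $c,C$ denote positive constants that may depend on $p,d,s,\tau$ and the constants in Assumption 4.2, but not on $N,T,L$. We write $u\asymp\tilde u$ if $c\le u/\tilde u\le C$. The abbreviation w.p.a.1 means with probability approaching one, and $X$ collects all regressors.

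### 4.1 Assumptions

**Assumption 4.1 (Errors).** $\mathbb E(\varepsilon\mid X)=0$ and $\mathrm{Var}(\varepsilon\mid X)\preceq\sigma^2I_{NT}$ for a fixed $\sigma>0$.

This allows heteroskedasticity and weak serial and cross-sectional dependence.

**Assumption 4.2 (Regressors).** The regressor histories are independent across units. For all $i$ and $0\le t<u\le T$, conditionally on $x_{i,1},\dots,x_{i,t}$:

(a) $q_{i,u}$ has a density bounded by $a_{u-t}$, where $\sum_{l=1}^Ta_l\le\bar cT$;

(b) for every $\varsigma>0$, $x_{i,u}$ has a density at least $c(\varsigma)>0$ on $[0,1]^p$ whenever $u-t\ge\varsigma T$.

Stationarity is not required. Assumption 4.2 holds if the one-step conditional densities are bounded above and below. For $d=1$ it also covers a persistent state, namely a Gaussian random walk with steps of order $T^{-1/2}$ reflected in $[0,1]$, for which $a_l\le C\sqrt{T/l}$. One lower bound needs the following stronger condition, which excludes that example.

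**Assumption 4.3 (Bounded transitions).** Assumption 4.2(a) holds with $a_1\le\bar c$.

**Remark 4.1 (States must recur).** Some condition like 4.2(b) is necessary. Suppose that $\|q_{i,t}-q_{i,u}\|\ge c|t-u|/T$ for all $i,t,u$. Consider a path that is zero in coordinates $j>d$ and has slopes at most $\kappa$ in absolute value. Then $z_{i,t}'\theta_t$ is a $C\kappa T$-Lipschitz function of $q_{i,t}$, and it extends to $[0,1]^d$ with the same constant. If $\kappa T\le L/C$, the path is observationally equivalent under $\mathcal G_1$ to no change at all.

### 4.2 Finite-sample guarantees

**Theorem 4.1 (Coverage and absence of spurious kinks).** *Suppose that Assumption 4.1 holds and that $A$ is any function of $X$. Whenever $\widehat r<\infty$, for all $\theta^0\in\Theta$ and $g_1,\dots,g_N\in\mathcal G$,*

$$
\mathbb E\big(\|\widehat\theta-\theta^0\|_\infty^2\mid X\big)\le4\widehat r^{\,2}.
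$$

*With conditional probability at least $1-\alpha$, the following hold together:*

(a) *the band covers the whole path;*

(b) *each reported kink, of size $\widehat\gamma$ say, lies within $4\widehat\zeta/\widehat\gamma$ periods of a true kink of the same coefficient, and different reported kinks correspond to different true kinks;*

(c) *each true kink of size greater than $16\widehat\zeta/(\tau T)$ corresponds to a reported kink.*

Rejecting "no kinks in time" when some kink is reported is thus a test of level $\alpha$, whatever the responses in $\mathcal G$.

### 4.3 The minimax rate

Let $v:=\sigma/\sqrt{NT}$ and $\lambda:=\log(e+b/v)$. Define $r_{NT}:=\max\{v,r^*\}$, where

$$
r^*:=\begin{cases}
b&\text{for }\mathcal G_{\rm jump},\\[2pt]
\min\{b/\lambda,\ (bTv^2)^{1/3}\}&\text{for }\mathcal G_{\rm kink},\\[2pt]
v^{2s/(2s+d)}\,b^{d/(2s+d)}&\text{for }\mathcal G_s,\ s<1,\\[2pt]
v^{2/(d+2)}\,b^{d/(d+2)}&\text{for }\mathcal G_s,\ s\ge1,\ d\ge2,\\[2pt]
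\big(v^2b/\lambda^{\lfloor s\rfloor-1}\big)^{1/3}&\text{for }\mathcal G_s,\ s\ge1,\ d=1.
\end{cases} \tag{4.1}
$$

**Theorem 4.2 (Upper bound).** *Suppose that Assumptions 4.1 and 4.2 hold. There are explicit scores for which the transformation of Section 3.2 satisfies $\widehat r=O_p(r_{NT})$. Hence*

$$
\|\widehat\theta-\theta^0\|_\infty=O_p(r_{NT})
$$

*uniformly over $\theta^0\in\Theta$ and $g_1,\dots,g_N\in\mathcal G$.*

**Theorem 4.3 (Lower bound).** *Suppose that Assumption 4.2(a) holds, and also Assumption 4.3 if $\mathcal G=\mathcal G_{\rm kink}$. Let the errors be independent $\mathcal N(0,\sigma^2)$ variables, independent of $X$. For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all $N$ and $T$.*

*If $\|\theta-\tilde\theta\|_\infty\le c_\alpha r_{NT}$, there are responses $g_i\in\mathcal G$, each a function of unit $i$'s regressor history, for which the laws of $(X,y)$ under $(\theta,g_1,\dots,g_N)$ and $(\tilde\theta,0,\dots,0)$ are within $\alpha$ in total variation.*

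Thus $r_{NT}$ is the minimax rate, and the band of Definition 3.1 has optimal order. For fixed $L>0$, the rate is $(NT)^{-1/2}$ up to the boundary in the following table, and takes the listed value beyond it.

| Class | Boundary | Rate beyond the boundary |
|---|---|---|
| $\mathcal G_{\rm jump}$ | $N\asymp T$ | $T^{-1}$ |
| $\mathcal G_{\rm kink}$ | $N\asymp T^3$ | $\min\{[T^2\log(eN/T^3)]^{-1},\,(NT^2)^{-1/3}\}$ |
| $\mathcal G_s$, $s<1$ | $N\asymp T^{2s/d-1}$ | $(NT^2)^{-s/(2s+d)}$ |
| $\mathcal G_s$, $s\ge1$, $d\ge2$ | $N\asymp T^{2s/d-1}$ | $(NT^{1+s})^{-1/(d+2)}$ |
| $\mathcal G_s$, $s\ge1$, $d=1$ | $N\asymp T^{2s-1}$ | $[NT^{1+s}\log^{\lfloor s\rfloor-1}(eN/T^{2s-1})]^{-1/3}$ |

**Corollary 4.4 (When state dependence costs nothing in rate).** *Under Assumption 4.2 and the Gaussian errors of Theorem 4.3, the path can be estimated uniformly at rate $(NT)^{-1/2}$ if and only if $b=O(v)$.*

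**Remark 4.2 (The logarithmic phase).** Imitating a calendar effect of height $\delta$ across two states at distance $x$ takes a slope change of order $\delta/x$. The reciprocal gaps between $T$ states, with the smallest fraction $\pi$ omitted, sum to about $T^2\log(1/\pi)$. A unit can therefore hide all but a fraction $e^{-cb/\delta}$ of its observations, which produces the rate $b/\lambda$. The power law returns when $N$ is large enough to supply many units with a single gap too narrow for the whole budget $L$.

**Remark 4.3 (Uneven weights are necessary).** Under the regressor conditions of Theorem 4.3, no linear estimator of $\theta_{j,T}$ with all weights $O(1/(NT))$ has worst-case bias of smaller order than $b$. Indeed, the proof of that theorem shows that a linear path of height $\delta=cb$ can be imitated at all but a small expected fraction of the observations, with residuals at most $2\delta$. For small $c$, the mean of such an estimator differs by at most $\delta/2$ between the two models, while its target differs by $\delta$.

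**Remark 4.4 (Fixed $T$).** With $T$ and $L>0$ fixed, the path is not point identified under jump thresholds. For every $s\ge1$ and $d\ge2$, the rate is $N^{-1/(d+2)}$. Smoothness beyond Lipschitz improves the dependence on $T$ but not on $N$. For $d=1$ it also gains powers of $\log N$. These lower bounds use the freedom of $g_i$ to depend on the regressor history, and restricting that dependence can permit faster rates.

### 4.4 Testing and dating kinks

Let $J_{\min}$ be the smallest size of a true kink.

**Corollary 4.5 (Detection, dating and slopes).**

(a) *Under the conditions of Theorem 4.2, suppose that $\alpha\to0$ and $\sqrt\alpha\,TJ_{\min}/r_{NT}\to\infty$. Then every coefficient's number of kinks is recovered w.p.a.1. The dates have error $O_p(r_{NT}/J_{\min})$ and the slopes have error $O_p(r_{NT}/T)$. If also $J_{\min}/r_{NT}\to\infty$, all dates are exact w.p.a.1.*

(b) *Under the conditions of Theorem 4.3, fix $\alpha$ and a coefficient, and consider the worst case over the path and the responses.*

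- *If $TJ\le c_\alpha r_{NT}$, any test of no kink against one kink of size $J$ has error probabilities summing to at least $1-\alpha$.*
- *If $l$ is an integer with $1\le l\le\min\{T/4,c_\alpha r_{NT}/J\}$, any estimator of the date of a single kink of size $J$ errs by at least $l/2$ with probability at least $(1-\alpha)/2$.*
- *Any slope estimator errs by at least $c_\alpha r_{NT}/(2T)$ with probability at least $(1-\alpha)/2$.*

The critical size of a kink is therefore $r_{NT}/T$ for detection and $r_{NT}$ for exact dating. Under kink thresholds or smooth responses, kinks of fixed size can be dated exactly whenever $N\to\infty$. For comparison, Kaddoura (2026) assumes $N/T^{5/2}\to\infty$ at his default tuning and allows no state dependence, although he needs neither trimming nor regressor densities.

## 5 Conclusion

A panel can separate calendar change from unit-specific nonlinearity when units return close to states they have visited before. With enough periods the separation costs nothing in rate. With more units than the boundary allows, the best rate depends sharply on the kind of nonlinearity admitted, and for kink thresholds there is a wide range in which additional units help only logarithmically. The analysis does not cover regimes of length $o(T)$, unrestricted year effects with growing $T$, multivariate unit-root states, or adaptation to an unknown class.

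## References

Abadie, A. and G. W. Imbens (2011). Bias-corrected matching estimators for average treatment effects. *Journal of Business & Economic Statistics* 29, 1–11.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Carrasco, M. (2002). Misspecified structural change, threshold, and Markov-switching models. *Journal of Econometrics* 109, 239–273.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Chernozhukov, V., I. Fernández-Val, S. Hoderlein, H. Holzmann and W. Newey (2015). Nonparametric identification in panels using quantiles. *Journal of Econometrics* 188, 378–392.

de Chaisemartin, C., X. D'Haultfœuille and G. Vazquez-Bare (2024). Difference-in-difference estimators with continuous treatments and no stayers. *AEA Papers and Proceedings* 114, 610–613.

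Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint (cited from memory).

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Eberhardt, M. and A. F. Presbitero (2015). Public debt and growth: heterogeneity and non-linearity. *Journal of International Economics* 97, 45–58.

Gao, Z. and Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Advances in Neural Information Processing Systems* 33.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Hansen, B. E. (1999). Threshold effects in non-dynamic panels: estimation, testing, and inference. *Journal of Econometrics* 93, 345–368.

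Hansen, B. E. (2017). Regression kink with an unknown threshold. *Journal of Business & Economic Statistics* 35, 228–240.

Kaddoura, Y. (2026). Estimating and testing kinks in panel data models. arXiv:2608.07162.

Koop, G. and S. M. Potter (2001). Are apparent findings of nonlinearity due to structural instability in economic time series? *Econometrics Journal* 4, 37–55.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Vogt, M. and O. Linton (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society B* 79, 5–27.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.

## Appendix A: Proofs of the main results

Two facts are used repeatedly. First, under Assumption 4.2(a), the states at dates $t_1<\dots<t_l$ have joint density at most $a_{t_1}a_{t_2-t_1}\cdots a_{t_l-t_{l-1}}$. Summing over dates and orderings gives, for every $H\ge0$,

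$$
\mathbb E\sum_{t_1,\dots,t_l\text{ distinct}}H(q_{i,t_1},\dots,q_{i,t_l})\le l!\,(\bar cT)^l\int H. \tag{A.1}
$$

In particular, configurations of Lebesgue measure zero, such as tied states, almost surely do not occur.

Second, for the class $\mathcal G_s$, put $m:=\lfloor s\rfloor$ and define, for $0<\eta\le1$,

$$
F(\eta):=\begin{cases}\eta^{d/s},&s<1,\\ \eta^d,&s\ge1,\ d\ge2,\\ \eta\log^{m-1}(e/\eta),&s\ge1,\ d=1.\end{cases}
$$

If $b\le v$, then $r_{NT}=v$. If $b>v$, substitution in (4.1) gives $r_{NT}\asymp r^*$ and

$$
r_{NT}\le b,\qquad (r_{NT}/v)^2F(r_{NT}/b)\asymp1. \tag{A.2}
$$

For $d=1$ and $s\ge1$ this uses $\log(eb/r_{NT})\asymp\lambda$.

### Proof of Theorem 4.1

Let $f,\tilde f$ be the same coordinate of two paths in $\Theta$. The *knots* of $\phi:=f-\tilde f$ are $1$, $T$ and the kinks of either path. A segment between consecutive knots is *long* if its length is at least $\tau T/2$.

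**Lemma A.1.** *Suppose that $\max_t|\phi_t|\le\zeta$, and put $\beta:=8\zeta/(\tau T)$.*

(a) *Every knot is an endpoint of a long segment. On long segments the slope of $\phi$ is at most $\beta/2$ in absolute value.*

(b) *If $\gamma:=\Delta^2f_t$ satisfies $|\gamma|>\beta$, then $\tilde f$ has exactly one kink $u$ with $|t-u|<\tau T/2$. Moreover, $|\Delta^2\tilde f_u-\gamma|\le\beta$ and $|t-u|\le4\zeta/|\gamma|$.*

*Proof.* The first and last segments have length at least $\tau T$. Among three consecutive knots, two belong to the same path, so one of any two adjacent segments is long. The slope bound follows because $\phi$ changes by at most $2\zeta$. This proves (a).

If there were no such $u$, both segments adjacent to $t$ would be long, which would force $|\gamma|\le\beta$. Uniqueness follows from the trimming. The segments to the left of $\min\{t,u\}$ and to the right of $\max\{t,u\}$ are long, and their slopes differ by $\gamma-\Delta^2\tilde f_u$. This gives the first bound. Between $t$ and $u$, the slope of $\phi$ has absolute value at least $|\gamma|-\beta/2\ge|\gamma|/2$. This gives the second. ∎

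By (3.1) and the triangle inequality,

$$
\nu(A)\|\widehat\theta-\theta^0\|_\infty\le\|AZ(\widehat\theta-\theta^0)\|\le2\|A(g+\varepsilon)\|.
$$

For each row, $|w'g|\le\mathrm{bias}(w)$ and $\mathbb E[(w'\varepsilon)^2\mid X]\le\sigma^2\|w\|^2$. Minkowski's inequality gives $\mathbb E[(w'(g+\varepsilon))^2\mid X]\le R(w)^2$, and the moment bound follows. Markov's inequality gives (a).

On that event, apply Lemma A.1(b) with $\zeta=\widehat\zeta$. Taking $f$ from $\widehat\theta$ gives (b), because two kinks of one path cannot both lie at distance less than $\tau T/2$ from the same date. Taking $f$ from $\theta^0$ gives (c). ∎

### Proof of Theorem 4.2

**Lemma A.2 (Identification).** *If every stratum has a positive score, then $\nu(A)\ge1/8$.*

*Proof.* Let $\phi$ be a difference of two paths, scaled so that $\|\phi\|_\infty=1$. Each coordinate has at most $2/\tau$ segments, so the total variation summed over coordinates is at most $4(p+1)/\tau$. Call a window *quiet* if this summed variation within it is at most $1/32$.

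Every subinterval of $[1,T]$ of length $\tau T/16$ that contains a date contains a quiet window. For $T\le n$ this holds because windows are singletons. For $T>n$, windows have at most $2T/n$ dates, so the interval contains at least $\tau n/32-3\ge128(p+1)/\tau$ of them.

Let $|\phi_{j,t^*}|=1$, where $t^*$ is a knot of coordinate $j$. By Lemma A.1(a) there is a quiet window $U$ on which $|\phi_j|\ge3/4$. If $j\le d$, then $\phi_{j,1}=0$, so there is a quiet window $\tilde U\subset[1,1+\tau T/16]$ on which $|\phi_j|\le1/4$. If $j>d$, take any quiet window $\tilde U\ne U$. One exists because each end of the sample has one.

Fix $t\in U$ and $u\in\tilde U$, and put $\Lambda(x,\tilde x):=[1,x']\phi_t-[1,\tilde x']\phi_u$. With $e_j$ the $j$th unit vector,

$$
\begin{aligned}
|\Lambda(0,0)|&\ge1/2&&\text{if }j=0,\\
|\Lambda(e_j,e_j)-\Lambda(0,0)|&\ge1/2&&\text{if }1\le j\le d,\\
|\Lambda(e_j,0)-\Lambda(0,0)|&\ge3/4&&\text{if }j>d.
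\end{aligned}
$$

Hence $|\Lambda(x,\tilde x)|\ge1/4$ for some $x,\tilde x$ with the same state coordinates. Take the stratum with these windows and with $B\ni x$, $\tilde B\ni\tilde x$. By (3.3), each of its contrasts with positive score, applied to $Z\phi$, differs from $\Lambda(x,\tilde x)$ by at most

$$
2\Big(\frac1{32}+\frac pn\Big)+\frac{p+1}n\le\frac18.
$$

The same is true of their average. ∎

**Lemma A.3 (Counting).** *Fix a stratum and a sequence of scores with $M:=NT(\int\omega)^2/\int\omega^2\to\infty$. Then $\sum_{i,\mathcal C}\Omega_{i,\mathcal C}\ge cNT\int\omega$ w.p.a.1, and the stratum's row satisfies $\|w\|=O_p(M^{-1/2})$.*

*Proof.* There are $\asymp T$ cells, each of volume $\asymp1/T$. Fix a unit, a cell and a set $\mathcal P$ of shapes with volume $|\mathcal P|$. Let $W$ count the tuples with shape in $\mathcal P$.

By Assumption 4.2(b), the regressors at dates $t_l\in V_l$ have a joint density bounded below. Hence $\mathbb EW\ge c|\mathcal P|$. If $n_{\mathcal C}$ is the number of dates with state in the cell, then $W^2\le Wn_{\mathcal C}^{D+1}$. Expand the right side into sums over distinct dates. In each term, $D+1$ dates have shape in $\mathcal P$ and the remaining states lie in the cell. Thus (A.1) gives $\mathbb EW^2\le C|\mathcal P|$. Since $(\mathbb EW)^2/\mathbb EW^2\le\mathbb P(W>0)\le\mathbb EW^2$, we obtain $\mathbb P(W>0)\asymp|\mathcal P|$.

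Apply this to $\mathcal P=\{\omega>y\}$ and integrate over $y$. This gives

$$
\mathbb E\Omega_{i,\mathcal C}\asymp\int\omega,\qquad\mathbb E\Omega_{i,\mathcal C}^2\le C\int\omega^2.
$$

Tuples in different cells use different dates, so (A.1) also gives $\mathbb E\Omega_{i,\mathcal C}\Omega_{i,\tilde{\mathcal C}}\le C(\int\omega)^2$ for $\mathcal C\ne\tilde{\mathcal C}$. By independence across units,

$$
\frac{\mathrm{Var}\big(\sum\Omega_{i,\mathcal C}\big)}{\big(\mathbb E\sum\Omega_{i,\mathcal C}\big)^2}\le\frac CM+\frac CN\to0,
$$

which proves the first claim. The kept contrasts have disjoint supports and norms at most $3$. Therefore $\|w\|^2\le9\sum\Omega_{i,\mathcal C}^2/(\sum\Omega_{i,\mathcal C})^2=O_p(1/M)$. ∎

By these lemmas, it suffices to give a score with $M\to\infty$ and $R(w)=O_p(r_{NT})$.

Choose $D$ interior points of the unit cube that are unisolvent for polynomials of degree at most $k$. Take balls $O_1,\dots,O_D$ around them so small that the Lagrange polynomials exist and have uniformly bounded coefficients for all $\xi_l\in O_l$. For $0<\rho\le1$ let

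$$
\mathcal P(\rho):=\{\xi:\ \xi_l\in O_l\text{ for }l\ge1,\ \|\xi_0-\xi_1\|\le c_0\rho\}.
$$

On this set $\ell_l(\xi_0)=1\{l=1\}+O(c_0\rho)$. For a small constant $c_0$, condition (3.3) holds and $|\mathcal P(\rho)|\asymp\rho^d$.

*Jump thresholds.* Take $\omega=1_{\mathcal P(1)}$, so that $M\asymp NT$. A unit's contrasts are increments of $g_i$ over disjoint cells, so their absolute values sum to at most $L$. Hence $\mathrm{bias}(w)\le NL/\sum\Omega_{i,\mathcal C}=O_p(b)$ and $R(w)=O_p(b+v)$.

*Kink thresholds.* Applied to $g$, a contrast with states $q_0,q_1,q_2$ equals $(q_0-q_1)(g[q_0,q_1]-g[q_1,q_2])$, where brackets denote divided differences. Cells have length at most $1/T$, so its absolute value is at most

$$
T^{-1}|\xi_0-\xi_1|\,|\Gamma|(\mathcal C). \tag{A.3}
$$

We use one of two scores.

First take $\omega=1_{\mathcal P(1)}/\max\{|\xi_0-\xi_1|,\pi\}$ with $\pi:=\min\{1,(v/b)^2\}$. Then $\int\omega\asymp\lambda$ and $\int\omega^2\le C/\pi$. Hence $\sigma M^{-1/2}\le C\max\{b,v\}/\lambda$, which tends to zero because $b$ is bounded and $v\to0$. Since $\omega|\xi_0-\xi_1|\le1$, summing (A.3) over cells and units gives

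$$
\mathrm{bias}(w)\le\frac{NL/T}{\sum\Omega_{i,\mathcal C}}=O_p(b/\lambda).
$$

So $R(w)=O_p(\max\{v,b/\lambda\})$.

Alternatively take $\omega=1_{\mathcal P(\rho)}$ with $\rho:=\min\{1,(v/(bT))^{2/3}\}$. By (A.3), $\mathrm{bias}(w)\le bT\rho$. Also $\sigma M^{-1/2}\asymp v\rho^{-1/2}\to0$. So $R(w)=O_p(\max\{v,(bTv^2)^{1/3}\})$. The better of the two scores gives $r_{NT}$.

*Smooth responses.* We claim that for each $\eta\in(0,1]$ there is a set $\mathcal P$ satisfying (3.3), with $|\mathcal P|\ge cF(\eta)$, on which every contrast applied to $g\in\mathcal G_s$ is at most $Cb\eta$ in absolute value. After a cell is rescaled to the unit cube, $[g]_s\le b$.

If $s\le1$, then $D=1$ and $\mathcal P(\eta^{1/s})$ works. If $s>1$, subtract from $g$ its Taylor polynomial of degree $k$ at $\xi_1$, which the contrast annihilates. The remainder is at most $Cb\|\xi-\xi_1\|^s$ in absolute value. On $\mathcal P(\eta)$ the contrast is therefore at most $Cb(\eta^s+\eta)$. This proves the claim unless $d=1$ and $s\ge2$.

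In that case $D=k+1$. Write $\rho_l:=\xi_l-\xi_0$ and take

$$
\mathcal P:=\big\{\xi_0\le\tfrac12,\quad 0<\rho_l\le c_0\rho_{l+1}\ (l<D),\quad\rho_D\le\tfrac12,\quad\rho_1\cdots\rho_m\le\eta\big\}.
$$

Here $\ell_l(\xi_0)=\prod_{j\ne l}\rho_j/(\rho_j-\rho_l)=1\{l=1\}+O(c_0)$, so (3.3) holds for small $c_0$. The contrast has absolute value

$$
\big|g[\xi_0,\dots,\xi_D]\big|\prod_{l=1}^D\rho_l\le b\,\rho_D^{\,s-D}\prod_{l=1}^D\rho_l\le b\,\rho_1\cdots\rho_m\le b\eta.
$$

To bound the volume for small $\eta$, restrict to $\rho_2,\dots,\rho_m\ge\eta^{1/(2m)}$, and to $\rho_D\ge1/4$ if $D=m+1$. Then $\rho_1\le\eta/(\rho_2\cdots\rho_m)$ implies $\rho_1\le\eta^{1/2}\le c_0\rho_2$. Integrating first over $\rho_1$ gives

$$
|\mathcal P|\ge c\eta\int\prod_{l=2}^m\frac{d\rho_l}{\rho_l}\ge c\eta\log^{m-1}(1/\eta).
$$

The remaining values of $\eta$ follow because $\mathcal P$ increases with $\eta$. This proves the claim.

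Now take $\omega=1_{\mathcal P}$, with $\eta=1$ if $b\le v$ and $\eta=r_{NT}/b$ otherwise. Then $\mathrm{bias}(w)\le Cr_{NT}$. By (A.2), $\sigma M^{-1/2}\le CvF(\eta)^{-1/2}\le Cr_{NT}\to0$.

In every class we have shown that $\widehat r=O_p(r_{NT})$. Since $\widehat r$ depends only on $X$, Theorem 4.1 gives the uniform bound on $\widehat\theta$. ∎

### Proof of Theorem 4.3

The next two lemmas show that a time-invariant response can reproduce any sufficiently small sequence at almost all dates. We suppress the unit index. The numbers $f_1,\dots,f_T$ may depend on the unit's regressors.

**Lemma A.4 (Imitation by smooth responses).** *Under Assumption 4.2(a), there is $c_1>0$ with the following property. If $0<\eta\le1$ and $|f_t|\le c_1b\eta$ for all $t$, then there is $g\in\mathcal G_s$ with $g(q_t)=f_t$ outside a set $\mathcal E$ of dates, with $g(q_t)=0$ on $\mathcal E$, and with $\mathbb E|\mathcal E|\le CTF(\eta)$.*

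*Proof.* Multiply all states by $T^{1/d}$. In these coordinates, membership of $\mathcal G_s$ means $[g]_s\le b$.

*Step 1: a function for each date.* Fix $t$ and move its state to the origin. Let $\xi_1,\xi_2,\dots$ be the other states in order of distance. Put $\rho_l:=\min\{\|\xi_l\|,1\}$, with $\rho_l:=1$ if there is no $l$th state. Let $\varrho:=\rho_{m+1}$, and let $l_0\le m$ be the number of $l$ with $\rho_l<\varrho$.

Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. Let $P$ be a polynomial of degree at most $m$ with $P(0)=1$ and $P(\xi_l)=0$ for $l\le l_0$. Then $\psi_t(\xi):=\chi(\xi/\varrho)P(\xi)$ equals one at state $t$ and zero at every other state. By scaling and the equivalence of norms on polynomials,

$$
[\psi_t]_s\le C\varrho^{-s}\sup_{\|\xi\|\le\varrho}|P(\xi)|.
$$

The choice $P(\xi)=\prod_{l\le l_0}(1-\xi'\xi_l/\rho_l^2)$ gives $[\psi_t]_s\le C/Y_t$, where

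$$
Y_t:=\rho_1\cdots\rho_m\,\varrho^{\,s-m}. \tag{A.4}
$$

If $d\ge2$ and $l_0\ge2$, one affine factor can vanish at both $\xi_1$ and $\xi_2$. Let $\vartheta$ be the angle between them. The line through them has distance $\rho_1\rho_2\sin\vartheta/\|\xi_1-\xi_2\|\ge\frac12\rho_1\sin\vartheta$ from the origin. The first two factors of $P$ can therefore be replaced by one factor bounded by $3\varrho/(\rho_1\sin\vartheta)$. This multiplies the bound by $C\rho_2/(\varrho\sin\vartheta)$. Use the better of the two polynomials. Since $\min\{1,y\}\le y^{1/4}$, we get $[\psi_t]_s\le C/Y_t$ in this case with (A.4) replaced by

$$
Y_t:=\rho_1\cdots\rho_m\,\varrho^{\,s-m}\Big(\frac{\varrho\sin\vartheta}{\rho_2}\Big)^{1/4}. \tag{A.5}
$$

*Step 2: adding the functions.* No point lies in more than $m+1$ of the open balls of radius $\varrho/2$ that contain the supports. Indeed, among balls with a common point take the largest. All the other centres are at distance less than its $\varrho$ from its centre, so there are at most $m$ of them.

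Let $\mathcal E:=\{t:Y_t<\eta\}$ and $g:=\sum_{t\notin\mathcal E}f_t\psi_t$. A Hölder quotient of $g$ involves at most $2(m+1)$ terms. Hence $[g]_s\le Cc_1b\le b$ for small $c_1$.

*Step 3: counting $\mathcal E$.* Almost surely, either $\varrho=1$ and $Y_t$ is determined by $l_0$ neighbours, or $l_0=m$ and it is determined by $m+1$ neighbours. Apply (A.1) to date $t$ and these neighbours. After rescaling, $\mathbb E|\mathcal E|$ is at most $CT$ times a finite sum of volumes of ordered neighbour configurations with $Y_t<\eta$. We show that each volume is at most $CF(\eta)$.

If $m=0$, the condition is $\rho_1<\eta^{1/s}$, and the volume is at most $C\eta^{d/s}$. Suppose that $m\ge1$. Then $l_0\ge1$, since otherwise $Y_t=1$. Fix $\varrho$, put $y:=\eta\varrho^{\,m-s}\ge\eta$, and integrate over $\xi_1,\dots,\xi_{l_0}$.

- If $d=1$, the set $\{\rho_1\cdots\rho_{l_0}<y\}$ has volume at most $Cy\log^{m-1}(e/\eta)$.
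- If $d\ge2$ and $l_0=1$, the volume is at most $Cy^d$.
- If $d\ge2$ and $l_0\ge2$, use (A.5) in polar coordinates and integrate first over $\rho_1$. The volume is at most

$$
Cy^d\int_0^{\pi}(\sin\vartheta)^{d-2-d/4}\,d\vartheta\int_{0<\rho_2<\dots<\rho_{l_0}<\varrho}\Big(\frac{\rho_2}\varrho\Big)^{d/4}\prod_{l=2}^{l_0}\frac{d\rho_l}{\rho_l}.
$$

The first integral is finite because $3d/4-2>-1$. The second equals $(4/d)^{l_0-1}$.

In all three cases the result is at most $CF(\eta)\varrho^{-d(s-m)}$. This suffices when $\varrho=1$. Otherwise we integrate over $\xi_{m+1}$, and $\int_0^1\varrho^{d-1-d(s-m)}d\varrho<\infty$ because $s-m<1$. ∎

**Lemma A.5 (Imitation by kink thresholds).** *Under Assumption 4.3, suppose that $|f_t|\le\delta$ for all $t$ and that $\mu:=16\bar c\,\delta/b\le1/16$. Then there is $g\in\mathcal G_{\rm kink}$ with $|g|\le\delta$ and $g(q_t)=f_t$ outside a set $\mathcal E$, where*

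$$
\mathbb E|\mathcal E|\le2Te^{-1/(16\mu)}+28\mu.
$$

*Proof.* Let $h_t$ be the distance from $q_t$ to the nearest *earlier* state, with $h_1:=\infty$. Define the *cost* $S_t:=8\delta/(Lh_t)$. By Assumption 4.3,

$$
\mathbb P(S_t>y\mid x_1,\dots,x_{t-1})\le\frac{\mu}{Ty}. \tag{A.6}
$$

Given a set of retained dates, let $g$ interpolate their values linearly and be constant beyond the extreme retained states. Take $g=0$ if no date is retained. The total slope change of $g$ is at most $4\delta$ times the sum of the reciprocal gaps between adjacent retained states. Each gap is at least $h_t$, where $t$ is the later date of its two endpoints, and each date is used at most twice. The total slope change is therefore at most $L\sum_{t\text{ retained}}S_t$. It suffices to retain dates of total cost at most one.

Put $\pi:=e^{-1/(16\mu)}$ and $y_0:=\mu/\max\{T\pi,1\}$. Call a date *cheap* if $S_t\le y_0$, and *expensive* otherwise. By (A.6), the conditional mean of $S_t1\{S_t\le y_0\}$ is at most

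$$
\int_0^{y_0}\min\Big\{1,\frac\mu{Ty}\Big\}dy\le\frac\mu T\Big(1+\log\frac1\pi\Big)\le\frac1{8T}.
$$

Use $e^y\le1+(e-1)y$ on $[0,1]$ and condition successively. The probability that the cheap dates cost more than $1/2$ in total is at most

$$
\exp\Big\{-\frac1{y_0}\Big(\frac12-\frac{e-1}8\Big)\Big\}\le e^{-1/(4\mu)}\le\pi.
$$

On this event discard all dates. That contributes at most $T\pi$ to $\mathbb E|\mathcal E|$. Otherwise retain the cheap dates.

If $T\pi\ge1$, discard the expensive dates. Their expected number is at most $\mu/y_0=T\pi$.

If $T\pi<1$, discard them only when their total cost exceeds $1/2$. In this case each date is expensive with conditional probability at most $1/T$. If exactly $l$ dates are expensive and their total cost exceeds $1/2$, one of them costs more than $1/(2l)$. By (A.6), this has probability at most

$$
T\binom T{l-1}\frac{2l\mu}T\,T^{-(l-1)}\le\frac{2l\mu}{(l-1)!}.
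$$

The expected number discarded is thus at most $2\mu\sum_{l\ge1}l^2/(l-1)!=10e\mu\le28\mu$. ∎

We now prove the theorem. Put $f_{i,t}:=z_{i,t}'(\tilde\theta_t-\theta_t)$, so that $|f_{i,t}|\le\delta:=\epsilon\,r_{NT}$ with $\epsilon:=(p+1)c_\alpha$. The law of $X$ is the same in both models. Their Kullback–Leibler divergence is therefore

$$
\mathrm{KL}=\frac1{2\sigma^2}\,\mathbb E\sum_{i,t}\big(f_{i,t}-g_i(q_{i,t})\big)^2.
$$

By Pinsker's inequality, it suffices to obtain $\mathrm{KL}\le C\epsilon^2$ for all small $\epsilon$. If $r_{NT}=v$, take $g_i=0$. Suppose that $r_{NT}=r^*>v$, which implies $b>v$.

For $\mathcal G_{\rm jump}$, the piecewise linear interpolant of all $T$ values has variation at most $2T\delta=2\epsilon L\le L$. Hence $\mathrm{KL}=0$.

For $\mathcal G_s$, apply Lemma A.4 with $\eta=r_{NT}/b$ and $\epsilon\le c_1$. By (A.2),

$$
\mathrm{KL}\le C(\delta/v)^2F(\eta)\le C\epsilon^2.
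$$

For $\mathcal G_{\rm kink}$, we have $\mu\le16\bar c\,\epsilon/\lambda$. For small $\epsilon$, Lemma A.5 applies and $e^{-1/(16\mu)}\le e^{-2\lambda}\le(v/b)^2$. The residuals are at most $2\delta$, so

$$
\mathrm{KL}\le C\frac{\delta^2}{v^2}\Big(\frac{v^2}{b^2}+\frac{\delta}{bT}\Big)\le C(\epsilon^2+\epsilon^3).
$$

The last step uses $\delta\le\epsilon b$ and $\delta^3\le\epsilon^3bTv^2$. ∎

### Proofs of Corollaries 4.4 and 4.5

*Corollary 4.4.* If $b=O(v)$, then $r_{NT}\asymp v$, and Theorem 4.2 applies. Otherwise $b/v\to\infty$ along a subsequence, and along it $r_{NT}/v\to\infty$. Theorem 4.3, applied to the zero path and a linear path, then excludes the rate $v$. For $\mathcal G_{\rm kink}$, apply that theorem to the subclass $\mathcal G_2$, which has the same $b$ and does not need Assumption 4.3. ∎

*Corollary 4.5(a).* By Theorem 4.2, $\widehat\zeta=o_p(TJ_{\min})$. Theorem 4.1 then gives, w.p.a.1, a bijection between reported and true kinks.

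Apply Lemma A.1(b) with $\zeta=\|\widehat\theta-\theta^0\|_\infty=O_p(r_{NT})$. A true kink of size $\gamma$ is dated within $4\zeta/\gamma$ periods. This is less than one w.p.a.1 if $J_{\min}/r_{NT}\to\infty$.

At both ends of an estimated regime, $\widehat\theta$ is within $\zeta$ of the true path. The true path is there within $4\zeta$ of the line that describes the corresponding true regime. The chord slope therefore has error at most $10\zeta/(\tau T)$.

*Corollary 4.5(b).* Let $t_0:=\lceil T/2\rceil$, and set all other coefficients to zero. Apply Theorem 4.3 to the three pairs of paths

$$
0\ \text{ and }\ J(t-t_0)_+,\qquad J(t-t_0)_+\ \text{ and }\ J(t-t_0-l)_+,\qquad 0\ \text{ and }\ c_\alpha r_{NT}\frac{t-1}T.
$$

All these paths belong to $\Theta$, because $T\ge4$, $l\le T/4$ and $\tau\le1/5$. In each pair the distance is at most $c_\alpha r_{NT}$. Any test between two laws within $\alpha$ in total variation has error probabilities summing to at least $1-\alpha$. This is the first claim. The other two follow by using the estimator to choose the nearer of the two parameter values. ∎
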